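# The Size of Conic Reformulations of Wasserstein Distributionally Robust Two-stage Linear Programs at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a conic program must be to represent a distributionally robust two-stage linear program over a Euclidean 1-Wasserstein ball, with $m$ random parameters in the constraints. Wang, You, Song and Zhang proved that this model is NP-hard, and wrote it as a second-order conic program (SOCP) with one cone per extreme point of the dual recourse polyhedron. We replace NP-hardness by unconditional size bounds for every approximation factor $\alpha>1$. Up to polynomial factors, the smallest SOCP has worst-case size $(1-\alpha^{-2})^{-\Theta(m)}$, and a linear program attains this size. Semidefinite programs with arbitrary blocks need size $(1-\alpha^{-4})^{-\Omega(m)}$. This exponent is optimal for bounded $\alpha$, and optimal up to a squared logarithm otherwise. In particular, no semidefinite program improves on the extreme-point formulation by more than a polynomial in the worst case, even if a factor of two may be lost.

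**Note to Practitioners.** A robust two-stage model is usually solved by passing one conic reformulation to a solver. For general recourse matrices, second-order cones give essentially no advantage here over testing finitely many perturbation directions by linear programming. A large matrix inequality helps at coarse accuracy, but not at high accuracy. A compact and accurate reformulation must therefore exploit the structure of the application. The results are asymptotic, and their constants are not optimized.

## I. Introduction

In a two-stage program, one decision is taken before the uncertainty is observed and a recourse decision is taken afterwards. When only samples are available, the distributionally robust (DR) model minimizes the worst expected cost over a Wasserstein ball around the empirical distribution [2].

Wang, You, Song and Zhang [1] treat this model by second-order conic programming. For uncertainty in the constraints, their Theorem 2 shows that the worst-case cost contains an NP-hard norm maximization over a polyhedron. Their Corollary 1 gives an exact SOCP that lists all extreme points of this polyhedron. These results do not say whether auxiliary variables, semidefinite constraints or a controlled loss of accuracy can make the program much smaller.

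We answer this question for linear programs (LPs), SOCPs and semidefinite programs (SDPs). Table I gives the worst case over instances of size polynomial in $m\alpha/(\alpha-1)$, ignoring polynomial factors.

**Table I.** Smallest size of a reformulation with approximation factor $\alpha$.

| | $1<\alpha\le2$ | $\alpha\ge2$ |
|---|---|---|
| LP, SOCP | $\exp\Theta\big(m\ln\frac{2}{\alpha-1}\big)$ | $\exp\Theta(m/\alpha^2)$ |
| SDP | $\exp\Theta\big(m\ln\frac{2}{\alpha-1}\big)$ | between $\exp\Omega(m/\alpha^4)$ and $\exp O(m\ln^2m/\alpha^4)$ |

The main contributions are the lower bounds. They use no complexity assumption and allow arbitrary real coefficients.

- On an explicit instance with complete recourse, every SOCP with factor $\alpha$ has size $\exp\Omega(m/\alpha^2)$.
- On the same instance, every SDP with factor $\alpha$ has size $\exp\Omega(m/\alpha^4)$.
- On a second family, every SDP with factor $1+\delta$ has size $\delta^{-\Omega(m)}$.

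Section II states the problem. Section III gives the upper bounds against which these results are measured. Section IV prepares the lower bounds, which are proved in Sections V and VI. Section VII combines them into the main theorem, and Section VIII concludes.

**Notation.** We write $[t]=\{1,\dots,t\}$ and $y_-=\max\{-y,0\}$. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $|\cdot|_F$. The symbol $\|\cdot\|_p$ is reserved for the $L^p$ norm of a random variable. The letter $\kappa$ denotes a sufficiently large absolute constant.

## II. Problem Formulation

### A. The DR Two-stage Linear Program

As in [1, Sec. IV], consider

$$\min_{x\in\mathcal X}\ c_0^Tx+\beta(x),\qquad \beta(x)=\sup_{\mathbb F\in\mathcal F_N}\mathbb E_{\mathbb F}\,Q(x,\xi),$$

$$Q(x,\xi)=\min\{z^Ty:\ A(\xi)x+By\ge b(\xi),\ y\in\mathbb R^{n_y}_+\}.$$

Here $\mathcal X\subseteq\mathbb R^n$, $B\in\mathbb R^{k\times n_y}$, $A(\xi)=A_0+\sum_{i=1}^m\xi_iA_i$ and $b(\xi)=b_0+\sum_{i=1}^m\xi_ib_i$, with $m\ge2$. The set $\mathcal F_N$ contains the distributions on $\mathbb R^m$ within Euclidean 1-Wasserstein distance $\epsilon>0$ of the empirical distribution of $\widehat\xi^1,\dots,\widehat\xi^N$. Put $K=k+n_y+1$. We make Assumption 3 of [1] throughout.

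**Assumption 1.** The polyhedron $\mathcal P=\{p\in\mathbb R^k_+:B^Tp\le z\}$ is nonempty and bounded.

Let $C(x)\in\mathbb R^{m\times k}$ have rows $(b_i-A_ix)^T$, $i\in[m]$. LP duality gives

$$Q(x,\xi)=\max_{p\in\mathcal P}\ \big\{p^T(b_0-A_0x)+\xi^TC(x)p\big\}.$$

The reformulation in [1, Thm. 2] then reads

$$\beta(x)=\beta_0(x)+\epsilon L(x),\qquad \beta_0(x)=\frac1N\sum_{i=1}^NQ(x,\widehat\xi^i),\qquad L(x)=\max_{p\in\mathcal P}|C(x)p|.\tag{1}$$

Indeed, $Q(x,\cdot)$ is $L(x)$-Lipschitz. Equality is approached by moving a mass $\theta\to0$ over a distance $\epsilon/\theta$ along a longest vector $C(x)p$.

### B. Conic Reformulations and Their Size

**Definition 1.** A *formulation* consists of finitely many linear equations and matrix inequalities $M_i(x,\tau,w)\succeq0$, where each $M_i$ is symmetric and affine and $w$ is a vector of auxiliary variables. Its *size* is the sum of the orders of the $M_i$. Let $\widetilde\beta(x)$ be the infimum of $\tau$ over the feasible $(\tau,w)$. The formulation is an *$\alpha$-reformulation* if

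$$\beta(x)\le\widetilde\beta(x)\le\beta_0(x)+\alpha\epsilon L(x)\qquad\text{for all }x\in\mathcal X.$$

It is an LP if all orders are one, an SOCP if all orders are at most two, and an SDP in general.

A second-order cone of dimension $d$ can be represented by at most $d$ blocks of order two, so ordinary SOCPs are covered. All our hard instances have $\beta_0=0$. For them the requirement is simply $\beta\le\widetilde\beta\le\alpha\beta$.

### C. Comparisons with the State of the Art

- **Results for this model.** Extreme-point formulations appear in [1], [2], and a cutting-plane method in [4]. Hanasusanto and Kuhn [3] obtain a compact LP for the $l_1$ ground norm and show that this tractability is sharp. We know of no published size bound depending on $\alpha$ for the Euclidean model.
- **Norm maximization.** Brieden et al. [5] obtain the factor $O(\sqrt{m/\ln m})$ by testing finitely many directions, and prove it optimal for bodies given by an oracle. Their lower bound does not apply to formulations built from an explicit $\mathcal P$.
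- **Small semidefinite blocks.** Exponential bounds are known for exact lifts of the correlation polytope [6]. For constant-factor approximations of the semidefinite cone of order $m$, Fawzi [7] and Song and Parrilo [8] prove $\exp\Omega(\sqrt m)$. For approximation in Gaussian width, [8] gives $\exp\Omega((m/\alpha^2)^{1/3})$. For our model, Theorem 3 has the full exponent $m/\alpha^2$.
- **Constraint satisfaction.** LP and SDP lower bounds were developed in [9], [10]. Recently, SDP bounds of the form $\exp\Omega(n/\log^2n)$ [11] and $\exp\Omega(n)$ [12] were obtained for constant gaps and $n$ Boolean variables. Here the parameter is the dimension of the uncertainty, and the gap may grow with it or tend to one.

## III. Reformulations without Extreme Points

The first construction is the standard use of a sphere covering, as in [5].

**Theorem 1.** Let $\alpha>1$, $M=m\alpha/(\alpha-1)$ and $V_2=(1-\alpha^{-2})^{-m/2}$. Every instance has an LP $\alpha$-reformulation of size at most $K\big(N+\lceil4m^2V_2\ln(9M)\rceil\big)$.

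*Proof.* Put $\theta=(1-\alpha^{-2})/(3m)$ and $h=1/\alpha+\theta$, so that $1-h^2\ge(1-\alpha^{-2})(1-1/m)$. For a unit vector $w$, the spherical cap $\{v:v^Tw\ge h\}$ projects onto an $(m-1)$-dimensional ball of radius $\sqrt{1-h^2}$. Its normalized area is therefore at least $(1-h^2)^{(m-1)/2}/(2m)\ge1/(4mV_2)$.

The unit sphere has a $\theta$-net of at most $(3/\theta)^m\le(9M)^m$ points. By the union bound, a random set $\mathcal V$ of $\lceil4m^2V_2\ln(9M)\rceil$ unit vectors meets the caps of all net points with positive probability. For such a set, $|w|/\alpha\le\max_{v\in\mathcal V}v^Tw\le|w|$ for every $w$.

Now impose

$$A(\widehat\xi^i)x+By_i\ge b(\widehat\xi^i),\quad y_i\ge0\qquad(i\in[N]),\tag{2}$$

$$By_v\ge C(x)^Tv,\quad z^Ty_v\le\lambda/\alpha,\quad y_v\ge0\qquad(v\in\mathcal V),\tag{3}$$

together with $\tau\ge\frac1N\sum_iz^Ty_i+\epsilon\lambda$. By LP duality, the least feasible $\lambda$ is $\alpha\max_{v\in\mathcal V,\,p\in\mathcal P}v^TC(x)p$. This lies in $[L(x),\alpha L(x)]$. ∎

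The second construction uses Handelman's products of slacks [13]. Its analysis is a de Finetti-type argument in the spirit of [14], carried out with the regret bound of [15].

**Theorem 2.** Let $\alpha>1$ and $d=\lceil8m\ln K/(\alpha^2-1)^2\rceil$. Every instance has an SDP $\alpha$-reformulation of size at most $NK+m+2K^{d+1}$.

*Proof.* Let the functions $s_j(p)$ be the constant $1$ and those slacks of the inequalities of $\mathcal P$ that do not vanish on all of $\mathcal P$. Scale each to have maximum $1$ on $\mathcal P$. There are at most $K$ of them. Let $\mathcal C$ be the cone of functions on the affine hull of $\mathcal P$ generated by products of $d+1$ of the $s_j$. Replace (3) by

$$\begin{pmatrix}\lambda I&C(x)\\C(x)^T&W\end{pmatrix}\succeq0,\qquad \lambda-p^TWp\in\mathcal C.$$

The size is as stated. Feasibility gives $|C(x)p|^2\le\lambda\,p^TWp\le\lambda^2$ on $\mathcal P$, so $\lambda\ge L(x)$.

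We claim that $\alpha^2-|Cp|^2\in\mathcal C$ whenever $|Cp|\le1$ on $\mathcal P$. By scaling, the claim makes every $\lambda>\alpha L(x)$ feasible with $W=C(x)^TC(x)/\lambda$.

Let $u$ be uniform on $\{\pm m^{-1/2}\}^m$. Farkas' lemma gives $1+u^TCp=\sum_jy_j(u)s_j(p)$ on the affine hull, with $0\le y_j(u)\le2$. Writing $\bar y_j=\mathbb E\,y_j$, we get

$$\sum_j\bar y_js_j=1,\qquad Cp=m\sum_j\mathbb E[y_ju]\,s_j(p).$$

Put $T=\sqrt{2\ln K}\ge\sqrt2$. For a unit vector $e$, Hoeffding's inequality yields

$$\sqrt m\,\mathbb E[y_j\,e^Tu]\le T\bar y_j+2\int_T^\infty\exp(-\sigma^2/2)\,d\sigma\le T(\bar y_j+1/K).$$

Define $\pi_j=(\bar y_j+1/K)s_j/2$ and $w_j=2m\,\mathbb E[y_ju]/(\bar y_j+1/K)$. Add $\pi_0=1-\sum_j\pi_j$ and $w_0=0$. All $\pi_j$ are affine and nonnegative on $\mathcal P$, and

$$\sum_j\pi_j=1,\qquad\sum_j\pi_jw_j=Cp,\qquad|w_j|\le G:=\sqrt{8m\ln K}.\tag{4}$$

For a sequence $J=(j_1,\dots,j_d)$, let $g_1=0$ and let $g_{i+1}$ be the projection of $g_i+w_{j_i}/(G\sqrt d)$ onto the unit ball. For $|y|\le1$, telescoping $|g_i-y|^2$ gives $\sum_iw_{j_i}^T(y-g_i)\le G\sqrt d$. Hence the affine function

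$$\psi_J(p)=d+G\sqrt d-\sum_{i=1}^d\big[w_{j_i}^T(Cp-g_i)+g_i^TCp\big]$$

is nonnegative on $\mathcal P$. Since $g_i$ depends only on $j_1,\dots,j_{i-1}$, (4) implies

$$\sum_J\pi_{j_1}\cdots\pi_{j_d}\,\psi_J=d+G\sqrt d-d\,|Cp|^2.$$

The left side lies in $\mathcal C$ by Farkas' lemma. As $G/\sqrt d\le\alpha^2-1$, the claim follows. ∎

## IV. Factorizations and a Hard Instance

### A. From Reformulations to Factorizations

The next lemma combines the factorization theorem of [16] with a rescaling in the spirit of [17].

**Lemma 1.** Let $\mathcal X=[-1,1]^n$, and let $f_\omega$ be finitely many affine functions with $f_\omega\le\beta$ on $\mathcal X$. Given an $\alpha$-reformulation, let $r_i$ list the orders of its blocks, followed by $2n+2$ ones. There are positive semidefinite matrices $F_i(x,\tau)$ and $G_i(\omega)$ of order at most $r_i$ such that, whenever $x\in\mathcal X$ and $\tau>\beta_0(x)+\alpha\epsilon L(x)$,

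$$\tau-f_\omega(x)=\sum_i\operatorname{tr}\big(F_i(x,\tau)G_i(\omega)\big),$$

$$\operatorname{tr}G_i(\omega)\le r_i,\qquad\operatorname{tr}F_i(x,\tau)\le\max_\omega\,(\tau-f_\omega(x)).$$

*Proof.* Rename the old objective variable $\tau'$, and add the constraints $x\in\mathcal X$, $\tau\ge\tau'$ and $1\ge0$. Each pair $(x,\tau)$ in the statement extends to a feasible point. Moreover, $\tau-f_\omega(x)\ge0$ on the feasible set.

Restrict the variables to the affine hull of this set, and restrict each block to its range at a relative interior point. The feasible set is unchanged and the system becomes strictly feasible. Conic duality writes $\tau-f_\omega(x)$ as $\sum_i\operatorname{tr}(M_iG_i(\omega))$ plus a nonnegative constant, which the block $1\ge0$ absorbs. Let $F_i(x,\tau)$ be the value of $M_i$ at a feasible extension.

For each $i$, restrict both factors to the range of $\sum_\omega G_i(\omega)$. Choose a matrix of maximum determinant in $\operatorname{conv}\{G_i(\omega)\}$. After mutually inverse congruences on the two factors, this matrix is $I$. First-order optimality gives $\operatorname{tr}(G_i(\omega)-I)\le0$. Since $I$ lies in the convex hull, $\operatorname{tr}F_i\le\max_\omega\operatorname{tr}(F_iG_i(\omega))$, which gives the last bound. ∎

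### B. Random Tables

All lower bounds use integers

$$R\ge16,\qquad q=R^{40},\qquad1\le t\le R,\qquad1\le D\le R.$$

A *table* $C=(c_{j,a})_{j\in[t],a\in[q]}$ has independent, identically distributed entries. The $q$ entries with first index $j$ form *group* $j$. A uniform *pointer vector* $a\in[q]^t$ selects the entries $c^a=(c_{j,a_j})_{j\in[t]}$.

We use the Efron–Stein decomposition [18, Ch. 8]. A square-integrable function $\varphi$ of independent variables is the orthogonal sum of the components

$$\widehat\varphi_J=\sum_{S\subseteq J}(-1)^{|J\setminus S|}\,\mathbb E[\varphi\mid\text{variables in }S].$$

Each $\widehat\varphi_J$ has mean zero in every variable of $J$. A function has *degree* at most $D$ if it is a sum of functions of at most $D$ variables each.

Suppose that each function $\varphi_{a_J}$, $a_J\in[q]^J$, has mean zero in each of its $|J|$ arguments. Different choices of $a_J$ then give orthogonal functions of the table, so

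$$\big\|\mathbb E_{a_J}\varphi_{a_J}(c^a_J)\big\|_2^2=q^{-|J|}\,\mathbb E_{a_J}\|\varphi_{a_J}\|_2^2.\tag{5}$$

We also use repeatedly that $[t]$ has at most $R^i$ subsets of size $i$.

### C. The Covering Instance

**Example 1.** Let $R=16m$ and $t=\lceil m/\ln(q+1)\rceil$. The first-stage decision is a matrix $C\in[-1,1]^{m\times tq}$ with columns $c_{j,a}$, so $n=mtq$. Each of $t$ resources must cover $q$ uncertain requirements:

$$Q(C,\xi)=\min\Big\{\sum_jy_j:\ y_j\ge\xi^Tc_{j,a}\text{ for all }j,a,\ \ y\ge0\Big\}.$$

Take $N=1$, $\widehat\xi^1=0$ and $\epsilon=1$. Then $\mathcal P=\{p\ge0:\sum_ap_{j,a}\le1\text{ for all }j\}$ has $(q+1)^t$ extreme points, and $\beta(C)=\max_{p\in\mathcal P}|Cp|$. The linear functions

$$f_{v,a}(C)=m^{-1/2}\,v^T\sum_jc_{j,a_j},\qquad v\in\{\pm1\}^m,\ a\in[q]^t,$$

satisfy $|f_{v,a}|\le\beta$.

**Lemma 2.** In Example 1, let the coordinates of $C$ be independent standard Gaussians or independent uniform signs. Then $\|\beta(C)\|_2\le16t\sqrt{\ln R}$.

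*Proof.* For an extreme point $p$, the coordinates of $Cp$ are independent and sub-Gaussian with variance proxy $t$. Thus $\mathbb E\exp(|Cp|^2/(4t))\le2^{m/2}$. Summing over the extreme points and applying Jensen's inequality gives

$$\mathbb E\beta^2\le4t\big(t\ln(q+1)+m/2\big)\le6t^2\ln(q+1)\le246\,t^2\ln R.\qquad∎$$

## V. The Lower Bound for SOCP Reformulations

We construct a linear functional that depends on a Gaussian table. It is almost nonnegative on each fixed nonnegative function, yet negative on average on the slack of the table itself. Its truncated form follows the idea of pseudo-calibration [19].

### A. An Almost Nonnegative Functional

Let the table entries be standard Gaussian vectors in $\mathbb R^m$. Put $\rho=(4D)^{-1/2}$ and $\zeta=R^{-3D}$. For $S\subseteq[t]$ with $|S|\le D$ and vectors $(c_j)_{j\in S}$, let $\langle\varphi\rangle_S$ be the mean of $\varphi(u)$ under

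$$u\sim\mathcal N\Big(\rho\sum_{j\in S}c_j,\ (1-\rho^2|S|)I\Big).$$

Let $J$ be disjoint from $S$ with $|S\cup J|\le D$. For fixed $c_S$, standard Gaussian $c_J$ and $0\le\varphi\le1$,

$$\mathbb E\langle\varphi\rangle_{S\cup J}=\langle\varphi\rangle_S,\qquad\|\langle\varphi\rangle_{S\cup J}\|_2\le R^{|J|}\big(\langle\varphi\rangle_S+\zeta\big).\tag{6}$$

The identity follows by adding variances. For the inequality, note that after standardizing $u$, the function $\langle\varphi\rangle_{S\cup J}$ is the Gaussian noise operator $U_\sigma$ applied to $\varphi$, with

$$\sigma^2=\frac{\rho^2|J|}{1-\rho^2|S|}\le\frac{|J|}{3D}.$$

Hypercontractivity states that $\|U_\sigma\varphi\|_2\le\|\varphi\|_{1+\sigma^2}$ [18, Ch. 11]. The right side is at most $\langle\varphi\rangle_S^{1/(1+\sigma^2)}\le(\langle\varphi\rangle_S+\zeta)\zeta^{-\sigma^2}$, which proves (6).

Fix $S$ and $c_S$, and put $h=D-|S|$. Let $g(u,a)$ be a bounded measurable function of $u$ and of the pointers outside $S$. For $J\subseteq[t]\setminus S$, let $g[a_J]$ be the function of $u$ obtained by fixing $a_J$ and averaging over the other pointers. Let $\bar g$ be the average over all pointers. For $|J|\le h$ define

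$$Y_J=\mathbb E_{a_J}\langle g[a_J]\rangle_{S\cup J},\qquad Z_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}Y_I,\qquad\Gamma_S(g)=\sum_{|J|\le h}Z_J,$$

where $c_j=c_{j,a_j}$ for $j\in J$. These are functions of the table and are linear in $g$. Write $\Gamma=\Gamma_\emptyset$.

**Lemma 3.** If $0\le g\le1$ and $g$ does not depend on the table, then $\|\Gamma(g)\|_2\le2$ and $\mathbb E\,\Gamma(g)_-\le2R^{-D}$.

*Proof.* By the identity in (6), $Z_J$ is the average over $a_J$ of the top Efron–Stein component of $c_J\mapsto\langle g[a_J]\rangle_{S\cup J}$. Hence (5) and (6) give

$$\|Z_J\|_2\le R^{-19|J|}\Big(\big(\mathbb E_{a_J}\langle g[a_J]\rangle_S^2\big)^{1/2}+\zeta\Big)\le R^{-19|J|}\big(\langle\bar g^{1/2}\rangle_S+\zeta\big).\tag{7}$$

The second step uses Minkowski's inequality and $g[a_J]^2\le g[a_J]$. Since $0\le Z_\emptyset\le1$, summing (7) proves the first assertion.

For $I\subseteq[t]\setminus S$ with $1\le|I|\le h$, put

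$$\Gamma^I(g)=\mathbb E_{a_I}\Gamma_{S\cup I}\big(g(\cdot,a_I,\cdot)\big),$$

again with $c_j=c_{j,a_j}$ for $j\in I$. Inclusion–exclusion shows that $\Gamma^I(g)=\sum_{|J\cup I|\le h}Z_J$. The terms of $\Gamma_S(g)$ missing from this sum have $|J|>h-|I|$. By (7),

$$\|\Gamma_S(g)-\Gamma^I(g)\|_2\le R^{|I|-h}\big(\langle\bar g^{1/2}\rangle_S+\zeta\big).\tag{8}$$

We prove by induction on $h$ that, for all $S$, $c_S$ and $0\le g\le1$,

$$\mathbb E\,\Gamma_S(g)_-\le\Theta:=R^{-h}\Phi+R^{2h}\zeta,\qquad\Phi:=\langle\bar g^{1/4}\rangle_S.\tag{9}$$

The case $S=\emptyset$ gives the second assertion. If $h=0$, then $\Gamma_S(g)=Y_\emptyset\ge0$. Let $h\ge1$.

*Step 1: Decomposition.* We apply the greedy decomposition of [9], [20] separately for each $u$. Start with $g'=g(u,\cdot)$. Suppose that some pair $(I,a_I)$ with $1\le|I|\le h$ satisfies $g'[a_I]>R^{12|I|}\bar g'$. Take the first such pair in a fixed order, and move the part of $g'$ supported on pointers extending $a_I$ into a function $g_I(u,\cdot)$. Repeat until no such pair exists, and call the remainder $g_\emptyset$. Each pair is used at most once, and $g=g_\emptyset+\sum_{I\ne\emptyset}g_I$.

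Consider a step with current mean $\mu=\bar g'$ and $\nu=g'[a_I]$. Then $R^{12|I|}\mu<\nu\le1$, and the mean falls by $\Delta\mu=q^{-|I|}\nu$. The first step that uses $I$ shows that $\bar g_I\le R^{-12|I|}$. Also $q^{-|I|}\nu^{1/4}\le R^{-9|I|}\mu^{-3/4}\Delta\mu$. Comparing the sum over steps with $\int_0^{\bar g}\mu^{-3/4}d\mu$, we obtain

$$\bar g_I^{1/2}\le R^{-3|I|}\bar g^{1/4},\qquad\mathbb E_{a_I}\,g_I[a_I]^{1/4}\le4R^{-9|I|}\bar g^{1/4}.\tag{10}$$

*Step 2: The pieces with $I\ne\emptyset$.* Apply (8) to $g_I$. Then condition on the groups in $I$ and apply the induction hypothesis to each term of $\Gamma^I(g_I)$. With (10) and the identity in (6), this gives

$$\mathbb E\,\Gamma_S(g_I)_-\le R^{|I|-h}\big(R^{-3|I|}\Phi+\zeta+4R^{-9|I|}\Phi\big)+R^{2(h-|I|)}\zeta\le2R^{-2|I|}\Theta.$$

*Step 3: The remainder.* In this step $Y_J$ and $Z_J$ refer to $g_\emptyset$. Since $g_\emptyset[a_J]\le R^{12|J|}\bar g_\emptyset$, the first inequality of (7) gives $\|Z_J\|_2\le R^{-7|J|}(Y_\emptyset+\zeta)$. For $1\le|J|\le h$, let $E_J$ be the event

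$$|Z_J|>R^{-2|J|}(Y_\emptyset+\zeta).$$

Chebyshev's inequality gives $\Pr(E_J)^{1/2}\le R^{-5|J|}$. If no $E_J$ occurs, then $\Gamma_S(g_\emptyset)\ge-\zeta$, because $\sum_{J\ne\emptyset}R^{-2|J|}\le2/R$.

The event $E_J$ depends only on the groups in $J$. Conditionally on these groups, the induction hypothesis bounds the mean of $\Gamma^J(g_\emptyset)_-$ by

$$R^{|J|-h}\,\mathbb E_{a_J}\langle g_\emptyset[a_J]^{1/4}\rangle_{S\cup J}+R^{2(h-|J|)}\zeta.$$

By (6) and Jensen's inequality, the average in this expression has $L^2$ norm at most $R^{|J|}(\Phi+\zeta)$. The Cauchy–Schwarz inequality and (8) now give

$$\mathbb E\big[\mathbf 1_{E_J}\Gamma_S(g_\emptyset)_-\big]\le R^{-5|J|}\Big(2R^{2|J|-h}(\Phi+\zeta)+R^{2(h-|J|)}\zeta\Big)\le R^{-2|J|}\Theta.$$

Adding the bounds from Steps 2 and 3 yields $\mathbb E\,\Gamma_S(g)_-\le\zeta+6\Theta/R\le\Theta$. ∎

### B. The Size Bound

**Theorem 3.** For every $\alpha\ge1$, every SOCP $\alpha$-reformulation of Example 1 has size at least $\exp\big(m/(\kappa\alpha^2)\big)-m^\kappa$.

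*Proof.* Let $s$ be the size and put $D=\lfloor m/(10^4\alpha^2\ln R)\rfloor$. If $D=0$, the bound is trivial.

Apply Lemma 1 with $\tau=2\alpha\beta(C)$. By homogeneity, the factorization extends to every real matrix $C\ne0$:

$$2\alpha\beta(C)-f_{v,a}(C)=\sum_i\operatorname{tr}\big(F_i(C)G_i(v,a)\big),\qquad\operatorname{tr}F_i(C)\le3\alpha\beta(C).$$

There are at most $s+2n+2$ terms. After padding with zeros, each $G_i$ has order two and trace at most two.

Put $v=\operatorname{sign}(u)$ and apply the functional $\Gamma$ of the same table $C$, entrywise for matrices. Let $\lambda_i$ be the negative part of the least eigenvalue of $\Gamma(G_i)$. Since $\Gamma(1)=1$,

$$\Gamma(f(C))-2\alpha\beta(C)\le3\alpha\beta(C)\sum_i\lambda_i.\tag{11}$$

We first compute the mean of the left side. For $g=\operatorname{sign}(u)^Tc_{j,a_j}$, the mean of $Y_J$ is $m\rho\sqrt{2/\pi}$ if $j\in J$, and zero otherwise. So only $Z_{\{j\}}$ has nonzero mean, and

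$$\mathbb E\,\Gamma(f(C))=t\sqrt{m/(2\pi D)}\ge39\alpha t\sqrt{\ln R}.$$

By Lemma 2, the left side of (11) has mean at least $\alpha t$.

For the right side, Lemma 3 gives $\mathbb E\,(w^T\Gamma(G_i)w)_-\le4R^{-D}$ for each fixed unit vector $w$. It also gives $\|\lambda_i\|_2\le\big\||\Gamma(G_i)|_F\big\|_2\le16$. Using $n_0=\lceil R^{D/2}\rceil$ equally spaced unit vectors, we get

$$\mathbb E\lambda_i\le4n_0R^{-D}+32\pi/n_0\le121R^{-D/2}.$$

Since $\beta\le\sum_{j,a}|c_{j,a}|$, we have $\|\beta\|_4\le2tq\sqrt m$. Hölder's inequality gives

$$\mathbb E[\beta\lambda_i]\le(\mathbb E\lambda_i)^{1/2}\,\|\beta\|_4\,\|\lambda_i\|_2^{1/2}\le88\,tq\sqrt m\,R^{-D/4}.$$

Taking means in (11) yields $s+2n+2\ge R^{D/4}/(264q\sqrt m)$. The theorem follows, because $R^{D+1}\ge\exp(m/(10^4\alpha^2))$ and $n,q,R$ are polynomial in $m$. ∎

## VI. Lower Bounds for SDP Reformulations

### A. Positivity for Blocks of Arbitrary Order

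Lee, Raghavendra and Steurer [10] introduced the method of replacing a semidefinite factor by low-degree squares and restricting it to a few random coordinates. Kothari and Lin [11] strengthen their bound using a noise operator; see also [12]. Lemma 4 is of this type, and we claim no priority for the method. We prove the version we need, which includes a hidden variable.

Let the table entries be uniform on a finite set $\Omega$. Let $v$ be a finite random variable independent of $C$ and $a$. For a real function $\ell(v,c)$ with $c\in\Omega^t$, write $\ell_S=\mathbb E[\ell\mid v,c_S]$, and let $\widehat\ell_J$ be its Efron–Stein components in $c$. Call $\ell$ *admissible* if:

1. for every $v$, we have $\mathbb E_c\ell=1$ and $\mathbb E_c[\ell\varphi^2]\ge0$ for all $\varphi(c)$ of degree at most $D$;
2. $\big\|\mathbb E_v|\ell_S|\big\|_2\le R^{|S|}$ whenever $|S|\le2D$.

Define

$$\Lambda(\Psi)=\mathbb E\Big[\Psi(C,v,a)\sum_{|J|\le2D}\widehat\ell_J(v,c^a)\Big].$$

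Condition 2 gives $\big\|\mathbb E_v|\widehat\ell_J|\big\|_2\le R^{2|J|}$. Summing over $J$ shows that

$$|\Psi(C,v,a)|\le\psi(C,a)\quad\Longrightarrow\quad|\Lambda(\Psi)|\le R^{7D}\|\psi\|_2.\tag{12}$$

Let $T$ be the averaging operator that independently keeps each table entry with probability $\theta=1-R^{-4}$ and resamples it otherwise. It multiplies the Efron–Stein component on a set $U$ of entries by $\theta^{|U|}$. Put $h=R^2$, and note that $\theta^{3h}\ge0.98$ and $4^{-h}\le R^{-8D}$.

**Lemma 4.** Let $\ell$ be admissible. Let $F(C)$ and $G(v,a)$ be positive semidefinite matrices of order at most $r$, with $F\preceq I$ and $\operatorname{tr}G\le r$. Then

$$\Lambda\big(\operatorname{tr}(G\,T^hF)\big)\ge-2r^2R^{-D}.$$

*Proof.* Define $F_0=F$, $H_i=TF_i$ and $F_{i+1}=4(H_i-H_i^2)$. The map $y\mapsto4y(1-y)$ preserves $[0,1]$, so all these matrices lie between $0$ and $I$. Iterating $TF_i=H_i^2+F_{i+1}/4$ gives

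$$T^hF=\sum_{i=0}^{h-1}4^{-i}\,T^{h-1-i}(H_i^2)+4^{-h}F_h.\tag{13}$$

By (12), the last term contributes at most $rR^{-D}$ in absolute value.

Fix $i$ and write $H=H_i$. Let $H^a$ be the sum of those Efron–Stein components of $H$ that involve at most $D$ of the entries selected by $a$. We claim that

$$\Lambda\big(\operatorname{tr}(G\,T^{h-1-i}((H^a)^2))\big)\ge0.\tag{14}$$

The argument of $\Lambda$ is an average of $|G^{1/2}H^a(C')|_F^2$ over partially resampled tables $C'$. Fix $v$, $a$, the unselected entries and all the resampling randomness. What remains is a sum of squares of functions of $c^a$ of degree at most $D$. It has degree at most $2D$, so the truncated kernel acts on it as $\ell$ does. Condition 1 gives (14).

It remains to bound the cost of replacing $H$ by $H^a$. A set $U$ of entries contains at least $D$ selected entries with probability at most $\binom{|U|}{D}q^{-D}$. Since binomial probabilities are at most one, $\theta^{2|U|}\binom{|U|}{D}\le(1-\theta)^{-D}=R^{4D}$. Orthogonality and $H=TF_i$ therefore give

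$$\mathbb E_{C,a}|H-H^a|_F^2\le R^{-36D}\,\mathbb E|F_i|_F^2\le rR^{-36D}.$$

Next, decompose $H$ in the selected entries only. This writes $H^a$ as a signed sum of at most $\sum_{|J|\le D}2^{|J|}\le R^{2D}$ conditional expectations of $H$. So $H^a$ has operator norm at most $R^{2D}$ everywhere. From

$$H^2-(H^a)^2=H(H-H^a)+(H-H^a)H^a$$

we conclude that $\big\||H^2-(H^a)^2|_F\big\|_2\le2\sqrt r\,R^{-16D}$.

The operator $T$ is an $L^2$ contraction, and $|G|_F\le r$. By (12) and (14), the $i$th term of (13) contributes at least $-4^{-i}\cdot2r^{3/2}R^{-9D}$. Summing over $i$ proves the lemma. ∎

We apply Lemma 4 to instances with $\beta_0=0$ as follows. Suppose that each table determines a point $x(C)\in[-1,1]^n$ and a number $\tau(C)>\alpha\beta(x(C))$. Let $f_{v,a}\le\beta$ be affine functions with $\tau(C)-f_{v,a}(x(C))\le\Delta$ for all $C,v,a$. Given an $\alpha$-reformulation of size $s$, join the factors from Lemma 1 into block-diagonal matrices and divide the first by $\Delta$. Lemma 4 gives

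$$\Lambda\big(T^h(f-\tau)\big)\le2\Delta\,(s+2n+2)^2R^{-D}.\tag{15}$$

### B. Large Approximation Factors

**Theorem 4.** For every $\alpha\ge1$, every SDP $\alpha$-reformulation of Example 1 has size at least $\exp\big(m/(\kappa\alpha^4)\big)-m^\kappa$.

*Proof.* Put $D=\lfloor m/(10^8\alpha^4\ln R)\rfloor$ and $\gamma=100\alpha\sqrt{(\ln R)/m}$. We may assume $D\ge1$, and then $\gamma<1$. Let $\Omega=\{\pm1\}^m$, let $v$ be uniform on $\{\pm1\}^m$, and take

$$\ell(v,c)=\prod_{j=1}^t\prod_{i=1}^m\big(1+\gamma v_i(c_j)_i\big).$$

For each $v$ this is a probability density, so condition 1 holds. For $|S|=d\le2D$, averaging over two independent copies of $v$ gives

$$\|\mathbb E_v\ell_S\|_2^2=\Big(\frac{(1+\gamma^2)^d+(1-\gamma^2)^d}{2}\Big)^m\le\exp(m\gamma^4d^2/2)\le R^d.$$

Thus $\ell$ is admissible.

Take $x(C)=C$, $\tau=2\alpha\beta(C)$ and $\Delta=3\alpha t\sqrt m$. Since $f_{v,a}$ is linear in the selected entries,

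$$\Lambda(T^hf)=\theta^h\gamma t\sqrt m\ge98\alpha t\sqrt{\ln R}.$$

The function $T^h\tau$ depends only on $C$. By (5), the kernel of $\Lambda$ averaged over $v$ and $a$ has $L^2$ norm at most $\sum_JR^{-18|J|}\le2$. Lemma 2 therefore gives

$$\Lambda(T^h\tau)\le2\|\tau\|_2\le64\alpha t\sqrt{\ln R}.$$

The left side of (15) is thus at least $\alpha t$, and $(s+2n+2)^2\ge R^D/(6\sqrt m)$. We conclude as in Theorem 3. ∎

### C. High Accuracy

We use the following theorem of Grigoriev [21] and Schoenebeck [22]. There are constants $\gamma_0\in(0,1)$ and $t_0$ such that, for each $t\ge t_0$, there exist a nonempty list $\mathcal H$ of at most $t^3$ three-element sets $e\subseteq[t]$, signs $b_e$, and a function $\ell$ on $\{\pm1\}^t$ with these properties:

- The function $\chi(c)=|\mathcal H|^{-1}\sum_eb_e\prod_{j\in e}c_j$ is at most $1/2$ on $\{\pm1\}^t$.
- We have $\mathbb E\ell=\mathbb E[\ell\chi]=1$, and $\mathbb E[\ell\varphi^2]\ge0$ for all $\varphi$ of degree at most $\gamma_0t$.

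We enlarge $t_0$ so that $\gamma_0t_0\ge2$.

**Theorem 5.** Let $0<\delta\le\delta_0:=24^{-4}$. There is an instance with $m$ random parameters, $N=1$ and $n,K\le(m/\delta)^\kappa$ for which every SDP $(1+\delta)$-reformulation has size at least $\delta^{-m/\kappa}-(m/\delta)^\kappa$.

*Proof.* Each pointer will be stored as a point of a low-dimensional sphere. Put

$$R=16\lceil m/\delta\rceil,\qquad\eta=12\delta,\qquad\vartheta=24\sqrt\delta,$$

$$d=1+\Big\lceil\frac{\ln q}{\ln(1/\vartheta)}\Big\rceil,\qquad t=\Big\lfloor\frac{m-1}{d}\Big\rfloor.$$

Since $1/q\le\vartheta\le\delta^{1/4}$, we have $d\le480\ln R/\ln(1/\delta)$. As $(t+1)d\ge m$,

$$R^{480(t+1)}\ge\delta^{-m}.\tag{16}$$

If $t<t_0$, then (16) makes the theorem trivial. Otherwise take $\mathcal H$, $b_e$ and $\ell$ as above, and put $D=\lfloor\gamma_0t\rfloor\ge2$.

*The instance.* By volume comparison, a maximal $\vartheta$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $\vartheta^{1-d}\ge q$ points. Lifting it to a hemisphere gives unit vectors $w_1,\dots,w_q\in\mathbb R^d$ at mutual distance at least $\vartheta$.

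A point of $\mathcal P$ consists of probability vectors $p_j$ on $[q]$, for $j\in[t]$, and $p_e$ on $[q]^e$, for $e\in\mathcal H$, such that $p_e$ has marginals $p_j$ for $j\in e$. Writing each equation as two inequalities determines $B$ and $z$. The decision $x\in[-1,1]^n$ has coordinates $x_{e,a_e}$.

Let $\mu_j$ be the number of triples containing $j$, divided by $3|\mathcal H|$, so that $\sum_j\mu_j=1$. Define

$$y(x,p)=\frac1{|\mathcal H|}\sum_{e,a_e}x_{e,a_e}\,p_e(a_e),$$

$$C(x)p=\Big(\Big(\sqrt{\mu_j}\sum_ap_j(a)w_a\Big)_{j\in[t]},\ \ \sum_ap_1(a)+\eta\,y(x,p)\Big).$$

This vector has $td+1\le m$ coordinates and is padded with zeros. It is linear in $p$ and affine in $x$, so it determines $A_i$ and $b_i$ for $i\in[m]$. Take the constant parts of $A(\xi)$ and $b(\xi)$ to be zero, $\widehat\xi^1=0$ and $\epsilon=1$. Then $\beta=L$.

*The true cost.* For a table of signs, let $x$ have coordinates $x_{e,a_e}=b_e\prod_{j\in e}c_{j,a_j}$. Fix $p\in\mathcal P$. Let $a_j^*$ be a most probable value under $p_j$, and put $\varepsilon_j=1-p_j(a_j^*)$ and $\bar\varepsilon=\sum_j\mu_j\varepsilon_j$. Since $\vartheta^2=48\eta$,

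$$\Big|\sum_ap_j(a)w_a\Big|^2\le1-\frac{\vartheta^2}{2}\Big(1-\sum_ap_j(a)^2\Big)\le1-24\eta\,\varepsilon_j.$$

The union bound gives $p_e(a_e^*)\ge1-\sum_{j\in e}\varepsilon_j$. Hence $y\le\chi(c^{a^*})+6\bar\varepsilon\le1/2+6\bar\varepsilon$. As $|y|\le1$ and $\eta\le1$, it follows that $(1+\eta y)^2\le(1+\eta/2)^2+24\eta\bar\varepsilon$. The terms in $\bar\varepsilon$ cancel, and

$$\beta(x)^2\le1+(1+\eta/2)^2\le2(1+\eta/3)^2.$$

Thus the constant $\tau=\sqrt2\,(1+0.45\eta)$ exceeds $(1+\delta)\beta(x)$.

*The functional.* For $a\in[q]^t$, let $p^a\in\mathcal P$ consist of the corresponding point masses. Let $v^a$ be the unit vector $\big((\sqrt{\mu_j}w_{a_j})_j,1\big)/\sqrt2$. The affine function $f_a(x)=(v^a)^TC(x)p^a$ is at most $\beta(x)$. At the point $x$ of a table it equals $\sqrt2\,(1+\eta\chi(c^a)/2)$, so we may take $\Delta=2\eta$.

Use $\ell$ with a trivial hidden variable. Condition 1 holds. Applying it to sums and differences of two characters shows that all Fourier coefficients of $\ell$ of degree at most $2D$ lie in $[-1,1]$. Hence $\|\ell_S\|_2\le2^{|S|/2}$ for $|S|\le2D$, and $\ell$ is admissible. Since $2D\ge3$,

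$$\Lambda\big(T^h(f-\tau)\big)=\sqrt2\,\eta\,(\theta^{3h}/2-0.45)\ge\eta/20.$$

Now (15) gives $(s+2n+2)^2\ge R^D/80$. The theorem follows from (16), since $D\ge\gamma_0(t+1)/4$ and $n,K$ are polynomial in $R$. ∎

## VII. The Optimal Size

The preceding bounds combine into the main result.

**Theorem 6.** For $m\ge2$ and $\alpha>1$, put

$$M=\frac{m\alpha}{\alpha-1},\qquad V_2=(1-\alpha^{-2})^{-m/2},\qquad V_4=(1-\alpha^{-4})^{-m/2}.$$

1. There is an instance with $N=1$ and $n,K\le M^\kappa$ for which every SOCP $\alpha$-reformulation has size at least $V_2^{1/\kappa}-M^\kappa$, and every SDP $\alpha$-reformulation has size at least $V_4^{1/\kappa}-M^\kappa$.
2. Every instance has an LP $\alpha$-reformulation of size at most $(NKM)^\kappa V_2$. It has an SDP $\alpha$-reformulation of size at most $(NKM)^\kappa V_4^{\kappa}$ if $\alpha\le2$, and at most $(NKM)^\kappa V_4^{\kappa\ln^2K}$ if $\alpha>2$.

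*Proof.* If $\alpha\ge1+\delta_0$, then $\ln V_2=\Theta(m/\alpha^2)$ and $\ln V_4=\Theta(m/\alpha^4)$, so Theorems 3 and 4 give part 1. If $\alpha=1+\delta$ with $\delta<\delta_0$, then $V_4\le V_2\le\delta^{-m/2}$ and $m/\delta\le M$, so Theorem 5 gives part 1.

The LP bound in part 2 is Theorem 1. It implies the SDP bound for $\alpha\le2$, where $\ln V_2=O(\ln V_4)$. For $\alpha>2$, use Theorem 2. ∎

**Corollary 1.** Let $\mathcal E$ be the set of extreme points of $\mathcal P$ in Example 1. As $m\to\infty$, the following hold for this instance.

1. Every SDP $2$-reformulation, and hence every exact SOCP or SDP reformulation, has size $|\mathcal E|^{\Omega(1)}$.
2. The best factor attainable by SOCPs of polynomial size is $\Theta(\sqrt{m/\ln m})$.
3. For some $\alpha=O((m\ln m)^{1/4})$, an SDP $\alpha$-reformulation of polynomial size exists, while every SOCP $\alpha$-reformulation has size $\exp\Omega(\sqrt{m/\ln m})$.

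*Proof.* Part 1 follows from Theorem 4 and $|\mathcal E|=(q+1)^t\le(q+1)e^m$. Part 2 follows from Theorems 1 and 3. For part 3, take $\alpha^2=1+\sqrt{8m\ln K}$ in Theorems 2 and 3. ∎

## VIII. Conclusion

For the constraint-uncertain model of [1], we have determined the worst-case size of SOCP reformulations at every accuracy, up to a constant in the exponent. The same holds for SDP reformulations with a bounded approximation factor. For large factors, a gap of $\ln^2K$ remains in the SDP exponent. The lower bounds concern continuous conic formulations that are valid for all first-stage decisions. They do not cover mixed-integer formulations or algorithms tailored to one first-stage cost vector.
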